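# Proportional multicalibration of rare outcomes in an optimal number of updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional multicalibration (PMC) asks a risk model to have small relative calibration error on every group in a collection. La Cava, Lett and Wan showed that PMC controls differential calibration, a measure of sufficiency, and that it can be reached in $O(1/(\alpha^3\gamma\lambda\rho^2))$ updates. Here $\alpha$ is the tolerance, $\gamma$ the smallest group probability, $\lambda$ the bin width and $\rho$ a floor on the risk. We give an algorithm that meets the same criterion in $O\big(\frac{1}{\alpha^3\gamma}(\frac1\rho+\frac{\ln(e/\rho)}{\lambda})\big)$ updates. We prove that no method based on group updates can improve this by more than a constant factor when $\lambda\ge\rho\ln(e/\rho)$. Without bins, the dependence on $\rho$ falls exponentially. Proportional calibration at every score, outside scores carrying a $\beta$ fraction of each group, takes $\Theta(\ln(1/\rho)/(\alpha^2\beta\gamma))$ updates, and so does differential calibration. If the exceptions may be arbitrary individuals, the number of groups a deterministic model must consult is of order $\ln\ln(1/\rho)/(\alpha^2\gamma)$, up to factors of $\ln(1/\alpha)$.

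**Data and Code Availability.** The results are mathematical and use no data or code.

**Institutional Review Board (IRB).** No human subjects were involved.

## 1 Introduction

Many of the events that clinical risk models predict are rare. For such events, absolute error says little about whether a score can be trusted. An error of one percentage point hardly matters at a risk of 40%, but it can double a risk of 1%. When base rates differ between groups of patients, a common absolute tolerance protects them unequally.

Multicalibration (MC; Hébert-Johnson et al., 2018) bounds the absolute calibration error on many overlapping groups. La Cava et al. (2023) introduced *proportional multicalibration* (PMC) to bound the relative error instead. They showed that PMC controls both MC and *differential calibration* (DC), which limits the ratio of outcome rates between two groups given the same score. Their learning guarantee is that, when risks are at least $\rho$, the algorithm PMCBoost reaches binned PMC after $O(1/(\alpha^3\gamma\lambda\rho^2))$ updates. It takes $O(|\mathcal C|/(\alpha^3\gamma\lambda^2\rho^2))$ steps in all, where $\mathcal C$ is the collection of groups.

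This guarantee is weakest for rare outcomes, where relative error matters most. Later work has sharpened the theory of additive MC considerably (Appendix A.1). We know of no later bound for PMC, and of no lower bound on its number of updates.

In this work, we determine how the cost of PMC depends on $\rho$. The answer is $1/\rho$, $\ln(1/\rho)$ or $\ln\ln(1/\rho)$, according to which part of a group may be left uncalibrated (Table 1). The first two rates come from one post-processing algorithm, which needs only averages of outcomes and predictions. The lower bounds apply to any procedure that builds its predictor from group memberships, even one that knows the distribution.

**Table 1.** Worst-case cost, in updates or groups consulted. The previous bound in the last two rows comes from the geometric bins of La Cava et al. (2023), with $\lambda$ of order $\alpha/\ln(1/\rho)$. The tilde hides factors of $\ln(1/\alpha)$ only.

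| Criterion | Previous bound | This paper |
|---|---|---|
| $(\alpha,\lambda)$-PMC, with $\lambda\ge\rho\ln(e/\rho)$ | $O\big(\frac{1}{\alpha^3\gamma\lambda\rho^2}\big)$ | $\Theta\big(\frac1{\alpha^3\gamma\rho}\big)$ |
| Cellwise PMC or DC, with $\beta=\varepsilon=\alpha$ | $O\big(\frac{\ln(1/\rho)}{\alpha^4\gamma\rho^2}\big)$ | $\Theta\big(\frac{\ln(1/\rho)}{\alpha^3\gamma}\big)$ |
| $\alpha$-PMC | $O\big(\frac{\ln(1/\rho)}{\alpha^4\gamma\rho^2}\big)$ | $\widetilde\Theta\big(\frac{\ln\ln(1/\rho)}{\alpha^2\gamma}\big)$ |

## 2 Proportional Multicalibration and Its Cost

### 2.1 Preliminaries

Let $D$ be a distribution of features $x\in\mathcal X$ and outcomes $y\in\{0,1\}$, and let $p^*(x)=\mathbb E[y\mid x]$. Let $\mathcal C$ be a finite collection of groups $S\subseteq\mathcal X$, each with $P(S)\ge\gamma$. A predictor $R$ takes finitely many values in $[0,1]$. For an event $A$ of positive probability, write $\bar y(A)=\mathbb E[y\mid A]$ and $\bar r(A)=\mathbb E[R\mid A]$. Events of probability zero are ignored.

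All parameters lie in $(0,1]$, and $1/\lambda$ is an integer. The *bins* are the intervals $[j\lambda,(j+1)\lambda)$ in $[0,1]$, with the last one closed. A *category* of $S$ is a set $S\cap\{R\in I\}$ for a bin $I$. It is *heavy* if its probability is at least $\alpha\lambda P(S)$. A *cell* of $S$ is a set $S\cap\{R=r\}$.

As in the convergence proof of La Cava et al. (2023), averages are computed exactly under $D$, which may be an empirical distribution. All proofs are in Appendix A.2.

### 2.2 Three forms of proportional multicalibration

We say that $A$ *passes* if
$$|\bar y(A)-\bar r(A)|\le\alpha\max\{\bar y(A),\rho\},$$
and otherwise that it *fails*. This is the cutoff used by PMCBoost. When $\bar y(A)\ge\rho$, as La Cava et al. assume in their analysis, it says that the relative error is at most $\alpha$.

**Definition 1 (Binned PMC).** $R$ satisfies $(\alpha,\lambda)$-PMC if every heavy category of every $S\in\mathcal C$ passes.

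**Definition 2 (Cellwise PMC).** $R$ satisfies $\beta$-cellwise $\alpha$-PMC if, for every $S\in\mathcal C$, the failing cells of $S$ have total probability at most $\beta P(S)$.

**Definition 3 ($\alpha$-PMC).** $R$ satisfies $\alpha$-PMC if every $S\in\mathcal C$ has a subset $S'$ with $P(S')\ge(1-\alpha)P(S)$ such that $|\bar y(A)-\bar r(A)|\le\alpha\bar y(A)$ for every cell $A$ of $S'$.

Definitions 1 and 3 are those of La Cava et al. (2023). Definition 2 requires the exceptions to be whole cells. When $p^*\ge\rho$ and $\beta=\alpha$, it implies Definition 3.

### 2.3 Measuring sufficiency

**Definition 4 (Cellwise DC).** $R$ satisfies $\beta$-cellwise $\varepsilon$-DC if each $S\in\mathcal C$ has a set $V_S$ of excused scores, with $P(R\in V_S\mid S)\le\beta$, such that
$$\bar y(S\cap\{R=r\})\le e^{\varepsilon}\,\bar y(\tilde S\cap\{R=r\})\qquad\text{for all }S,\tilde S\in\mathcal C\text{ and }r\notin V_S\cup V_{\tilde S}.$$

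The case $\beta=0$ is the original definition of DC. We make the exceptions explicit because PMC constrains only the cells that pass. If $p^*\ge\rho$ and $\alpha\le1/3$, a passing cell has $r/(1+\alpha)\le\bar y\le r/(1-\alpha)$. This is the argument of La Cava et al., and since $\ln\frac{1+\alpha}{1-\alpha}\le3\alpha$ it gives
$$\beta\text{-cellwise }\alpha\text{-PMC}\ \Longrightarrow\ \beta\text{-cellwise }3\alpha\text{-DC}.\tag{1}$$

### 2.4 Counting updates

We say that $R$ *reads $k$ groups* if
$$R=F(\mathbf 1_{S_1}(x),\dots,\mathbf 1_{S_k}(x),\omega)$$
for some $S_1,\dots,S_k\in\mathcal C$, some function $F$, and a random seed $\omega$ independent of $(x,y)$. Probabilities are then taken over $\omega$ as well. The predictor is *deterministic* if it ignores $\omega$.

Suppose an algorithm starts from a constant model, and each update uses earlier predictions and membership in one group. After $k$ updates, its predictor reads $k$ groups. A lower bound on groups read therefore applies to every such algorithm, including PMCBoost and ours.

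We call the parameters *small* if $\alpha\le10^{-3}$, $\lambda\le1/2$ and $\beta,\gamma,\varepsilon,\rho\le1/20$. All implied constants are absolute.

## 3 Learning Proportionally Multicalibrated Predictors

Algorithm 1 keeps its predictions on a grid that is evenly spaced in $\ln(r+\rho)$. Let
$$K=\Big\lceil\frac{7\ln(1+1/\rho)}{\alpha}\Big\rceil,\qquad \eta=\frac{\ln(1+1/\rho)}{K},\qquad v_j=\rho(e^{j\eta}-1)\quad(0\le j\le K).$$
Then $v_0=0$ and $v_K=1$.

The operation $\mathrm{Move}(A)$ acts simultaneously on the sets $A_v=A\cap\{R=v\}$. On $A_v$, it replaces $v$ by the grid point closest to $\bar y(A_v)$ among those lying between $v$ and $\bar y(A_v)$, endpoints included.

> **Algorithm 1.** *Input:* any model $R_0:\mathcal X\to[0,1]$.
>
> 1. Round $R_0$ to the grid to obtain $R$, and apply $\mathrm{Move}(\mathcal X)$.
> 2. Repeat the update for the chosen mode for as long as possible.
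>    - *Binned mode.* Find a heavy category $A$ that fails, and apply $\mathrm{Move}(A)$.
>    - *Cellwise mode.* Find a group $S$ whose failing cells have total probability above $\beta P(S)$, and apply $\mathrm{Move}$ to their union.
> 3. Return $R$.

Each score moves toward the outcome rate of its set and never past it. After the initial rounding, the squared error therefore never increases.

### 3.1 The cost of binned PMC is linear in $1/\rho$

**Theorem 5.** *For every $D$, $\mathcal C$ and $R_0$, Algorithm 1 in binned mode returns a predictor satisfying $(\alpha,\lambda)$-PMC after at most*
$$\frac{216}{\alpha^3\gamma}\Big(\frac1\rho+\frac{\ln(e/\rho)}{\lambda}\Big)$$
*updates. Counting each visit to a category as a step, it takes $O\big(\frac{|\mathcal C|}{\alpha^3\gamma\lambda}(\frac1\rho+\frac{\ln(e/\rho)}\lambda)\big)$ steps.*

**Theorem 6.** *For all small parameters, there is an instance with $p^*\ge\rho$ on which every predictor satisfying $(\alpha,\lambda)$-PMC reads $\Omega(1/(\alpha^3\gamma\rho))$ groups.*

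The two bounds match when $\lambda\ge\rho\ln(e/\rho)$. For any fixed bin width, this holds once $\rho$ is small enough.

**Comparison to PMCBoost.** PMCBoost shifts a category by one number, whereas Algorithm 1 shifts each score within it separately. On a data set, both updates take time linear in the size of the category. Theorem 5 replaces the factor $1/(\lambda\rho^2)$ by $1/\rho+\ln(e/\rho)/\lambda$. The saving is of order at least $1/\rho$ for all parameters, and of order $1/(\lambda\rho)$ in the matching range. At $\lambda=0.1$ and $\rho=0.01$, one of the experimental settings of La Cava et al., the two factors are $10^5$ and about $156$, before constants.

### 3.2 The cost of cellwise PMC and DC is logarithmic in $1/\rho$

The term $1/\rho$ comes from the lowest bin, which mixes risks that differ by a factor of $\lambda/\rho$. A tiny part of a heavy category can then account for a large share of its outcomes. Checking scores one at a time removes this cost.

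**Theorem 7.** *For every $D$, $\mathcal C$ and $R_0$, Algorithm 1 in cellwise mode returns a predictor satisfying $\beta$-cellwise $\alpha$-PMC after at most $216\ln(e/\rho)/(\alpha^2\beta\gamma)$ updates.*

In particular, when $p^*\ge\rho$, it reaches $\alpha$-PMC in $O(\ln(e/\rho)/(\alpha^3\gamma))$ updates. Each update shifts at most $K+1$ cells. Even if every shift is counted separately, the total is $O(\ln^2(e/\rho)/(\alpha^4\gamma))$.

**Theorem 8.** *For all small parameters, there is an instance with $p^*\ge\rho$ on which every predictor satisfying $\beta$-cellwise $\varepsilon$-DC reads $\Omega(\ln(1/\rho)/(\varepsilon^2\beta\gamma))$ groups.*

**Comparison to Differential Calibration.** By (1), Theorem 7 is also an upper bound for DC, and Theorem 8 is also a lower bound for cellwise PMC. Both are therefore tight in all four parameters. DC does not require the scores to be calibrated, but in the worst case it is no cheaper than cellwise PMC.

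### 3.3 Excluding individuals makes the cost doubly logarithmic

Definition 3 allows a few individuals to be removed from each cell. Removing those with extreme risks can change the outcome rate of the cell a great deal, and this makes the criterion much easier to meet.

**Theorem 9.** *Let the parameters be small, and let $\Lambda=\ln\big(\ln(1/\rho)/\alpha\big)$.*

*(a) If $p^*\ge\rho$ and the distribution of $x$ has no atoms, some deterministic predictor that reads $O(\Lambda/(\alpha^2\gamma))$ groups satisfies $\alpha$-PMC.*

*(b) There is such an instance on which every deterministic predictor satisfying $\alpha$-PMC reads $\Omega\big(\Lambda/(\alpha^2\gamma\ln(1/\alpha))\big)$ groups.*

Part (a) is an existence result. Its construction uses the distribution of $p^*$, which Algorithm 1 does not need.

## 4 Discussion and Conclusion

The quadratic dependence on $1/\rho$ in the analysis of PMCBoost is avoidable under each form of PMC. The forms themselves differ sharply in cost. For rare outcomes, the results favor the cellwise form. It can be checked from outcome averages, it yields differential calibration outside the excused scores, and its dependence on $\rho$ is exponentially smaller than that of equal-width bins.

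Three questions remain open. Theorems 5 and 6 do not match when $\lambda$ is much smaller than $\rho\ln(e/\rho)$. The two parts of Theorem 9 differ by a factor of $\ln(1/\alpha)$. Finally, we count updates and groups, and do not determine the sample complexity of PMC.

## References

- S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos and P. Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.
- N. Collina, J. Lu, G. Noarov and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
- Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
- I. Globus-Harris, D. Harrison, M. Kearns, A. Roth and J. Sorrell. Multicalibration as boosting for regression. *ICML*, 2023.
- P. Gopalan, O. Reingold, V. Sharan and U. Wieder. Multicalibrated partitions for importance weights. arXiv:2103.05853, 2021.
- D. Haimovich, F. Linder, L. Perini, N. Tax and M. Vojnović. On the convergence of multicalibration gradient boosting. arXiv:2602.06773, 2026.
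- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- L. Hu and S. Vadhan. Generalized and unified equivalences between hardness and pseudoentropy. arXiv:2507.05972, 2025.
- W. La Cava, E. Lett and G. Wan. Fair admission risk prediction with proportional multicalibration. *CHIL*, PMLR 209:350–378, 2023. arXiv:2209.14613.
- C.-J. Lu, S.-C. Tsai and H.-L. Wu. Complexity of hard-core set proofs. *Computational Complexity*, 2011.
- G. Lugosi and S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics*, 2021.
- G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
- M. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 1989.
- T. Tao. Szemerédi's regularity lemma revisited. arXiv:math/0504472, 2005.
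- H. Ye and H. Li. Multicalibration boosting: Theory, convergence, and transferability. arXiv:2605.24364, 2026.

## Appendix A

### A.1 Related Work

**Complexity of multicalibration.** Collina et al. (2026) determine the sample complexity of additive MC up to logarithmic factors, and Noarov and Roth (2026) attain it with deterministic predictors. Casacuberta et al. (2026) count calls to a multiaccuracy oracle. Haimovich et al. (2026) and Ye and Li (2026) analyze the convergence of multicalibration boosting under losses beyond squared error. Converting an additive guarantee directly into PMC requires a tolerance proportional to $\rho$, which gives a cost polynomial in $1/\rho$. Gopalan et al. (2021) study a related multiplicative problem, the multicalibration of density ratios.

**Proof techniques.** Bounding updates by the decrease of a loss is the method of Hébert-Johnson et al. (2018) and La Cava et al. (2023). Updating level sets separately is also standard (Globus-Harris et al., 2023). We use the representation of proper losses by weight functions (Schervish, 1989). Our weight resembles that of the log loss on the lowest bin and that of the Itakura–Saito divergence above it.

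Outcomes that depend weakly on many independent bits underlie known lower bounds for boosting and hard-core sets (Freund, 1995; Lu et al., 2011). We use the same device for the factor $1/\alpha^2$. The dependence on $\rho$ comes from the range of risks and the way the bits are embedded in groups.

Theorem 9(a) uses the entropy increment method of Tao (2005). Hu and Vadhan (2025) obtain a related logarithmic dependence on the number of labels for additive MC. The stability of trimmed means under contamination is classical; see Lugosi and Mendelson (2021).

### A.2 Proofs for Theorems in the Main Text

#### Theorems 5 and 7

Both theorems follow from one bound on the total probability of the updated sets.

**Lemma 10.** *Let $\kappa\ge0$. After step 1 of Algorithm 1, apply $\mathrm{Move}$ to sets $A_1,A_2,\dots$ in turn. Suppose that each set fails when its turn comes, and that the predictions on it then differ by at most $\kappa$. Then*
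$$\sum_iP(A_i)\le\frac{216}{\alpha^2}\Big(\frac\kappa\rho+\ln\frac e\rho\Big).$$

*Proof.* Since $7\ln(1+1/\rho)/\alpha\ge7\ln2$, we have $\alpha/9\le\eta\le\alpha/7$. Hence $\theta:=e^\eta-1\le\alpha/6$ and $e^\eta\le2$. Define
$$c(t)=\frac1{\max\{\rho,\ t/2-\kappa\}},\qquad \varphi(t)=\frac{c(t)}{t+\rho},$$
$$\ell(m,r)=(1-m)\int_0^r t\varphi(t)\,dt+m\int_r^1(1-t)\varphi(t)\,dt .$$
On $[0,1]^2$, the function $\ell$ is nonnegative and affine in $m$, and $\partial_r\ell(m,r)=(r-m)\varphi(r)$. Our potential is $\Phi=\mathbb E\,\ell(y,R)\ge0$.

*Initial value.* Consider one of the sets treated by $\mathrm{Move}(\mathcal X)$, with outcome rate $m$ and new score $v$. Either $m\le v$, or $m$ is below the next grid point. So $m\le e^\eta(v+\rho)\le2(t+\rho)$ for all $t\ge v$. It follows that
$$\ell(m,v)\le2\int_0^1c(t)\,dt\le4\int_{-\kappa}^1\frac{ds}{\max\{\rho,s\}}=4\Big(\frac\kappa\rho+\ln\frac e\rho\Big).\tag{2}$$
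Averaging gives the same bound for $\Phi$ after step 1.

*Decrease in one move.* Let $A$ be one of the $A_i$. Write $\bar r=\bar r(A)$ and $d=|\bar y(A)-\bar r|$, both taken before the move. Fix a score $v$ that occurs on $A$, and let $m=\bar y(A_v)$.

Let $t$ lie between $v$ and an adjacent grid point. Then $|t-v|\le\theta(v+\rho)$ and $t\le2(v+\rho)$. Since $v\le\bar r+\kappa$, we get $t/2-\kappa\le\bar r+\rho$, and so $c(t)\ge1/(\bar r+\rho)$.

We claim that the new score $v'$ on $A_v$ satisfies
$$\ell(m,v)-\ell(m,v')\ \ge\ \eta\,\frac{|m-v|-\theta(v+\rho)}{\bar r+\rho}.\tag{3}$$
The left side is the integral of $|t-m|\varphi(t)$ over the interval between $v$ and $v'$, so it is nonnegative. If the right side is positive, that interval contains the first grid step from $v$ toward $m$. On this step, $|t-m|\ge|m-v|-\theta(v+\rho)$, and $1/(t+\rho)$ integrates to $\eta$. This proves (3).

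Multiply (3) by $P(A_v)$ and sum over $v$. By the triangle inequality, $\Phi$ falls by at least
$$\eta P(A)\Big(\frac{d}{\bar r+\rho}-\theta\Big).$$
Since $A$ fails, $\bar r+\rho\le d+2\max\{\bar y(A),\rho\}\le3d/\alpha$. The decrease is therefore at least $\eta\alpha P(A)/6\ge\alpha^2P(A)/54$. Comparing with (2) proves the lemma. ∎

*Proof of Theorem 5.* Apply Lemma 10 with $\kappa=\lambda$. Every updated category has probability at least $\alpha\lambda\gamma$, which gives the bound on updates. Each search for a failing category visits at most $|\mathcal C|/\lambda$ categories. The algorithm stops only when Definition 1 holds. ∎

*Proof of Theorem 7.* The cells in one update are disjoint, so the update is the same as applying $\mathrm{Move}$ to these sets one at a time. Each still fails, and has a constant prediction, when its turn comes. Apply Lemma 10 with $\kappa=0$. Each update contributes more than $\beta\gamma$ to the sum, and the algorithm stops only when Definition 2 holds. ∎

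#### A building block for the lower bounds

For $L\ge1$ and $0<a\le1/4$, let $n=\lceil L/(256a^2)\rceil$, and let $z$ be uniform on $\{-1,1\}^n$. Define
$$g(z)=\exp\Big(\mathrm{clip}_{[0,L]}\Big(\frac L2+a\sum_{i=1}^nz_i\Big)\Big)\in[1,e^L],$$
where $\mathrm{clip}_{[0,L]}$ returns the nearest point of $[0,L]$.

**Lemma 11.** *Fix $l\le n$. Let $W$ be a finite-valued function of $(z_i)_{i\ne l}$ and an independent seed. Call a value $w$ tilted if*
$$\mathbb E[g\mid W=w,z_l=1]\ge(1+a)\,\mathbb E[g\mid W=w,z_l=-1].$$
*Then $W$ is tilted with probability at least $0.99$.*

*Proof.* Let $g_\pm$ denote $g$ with $z_l$ set to $\pm1$. By independence, the two conditional expectations above are $\mathbb E[g_\pm\mid W=w]$.

Let $E$ be the event $|a\sum_{i\ne l}z_i|>L/4$. Since $a^2(n-1)<L/256$, Hoeffding's inequality gives $P(E)\le2e^{-8L}$. We always have $g_+\ge g_-$. Outside $E$ no clipping occurs, so $g_+=e^{2a}g_-$. Thus $g_+-g_-\ge2a\,g_-\mathbf 1_{E^c}$.

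By Markov's inequality, $P(E\mid W)\le e^{-L}/2$ except with probability $4e^{-7L}<0.01$. When this bound holds,
$$\mathbb E[g_-\mathbf 1_E\mid W]\le\tfrac12\le\tfrac12\mathbb E[g_-\mid W].$$
Hence $\mathbb E[g_+-g_-\mid W]\ge a\,\mathbb E[g_-\mid W]$. ∎

The next instances contain a set $T$ divided into equally likely *blocks* $T_1,\dots,T_N$. Within each block, $z$ is uniform. Each group involves at most one coordinate $z_l$, and does so in only one block $T_j$.

Call the pair $(j,l)$ *unread* if no group read by $R$ involves it. In that case, on $T_j$, the predictor is a function of $(z_i)_{i\neq l}$ and $\omega$. If $R$ reads fewer than $Nn/2$ groups, more than half of the blocks have an unread coordinate.

#### Theorem 6

*Proof.* Let $s=\max\{\rho,\lambda/6\}$ and $\mu=2\alpha\lambda\gamma$. Take $g$ with $L=1$ and $a=250\alpha$. The population has three parts:

- a set $Q$ of probability $\gamma$, on which $p^*=1$;
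- a set $B$ of probability $(1-\gamma)/2$, on which $p^*=\rho$, divided into equal parts $B_i$ of probability $b'\in[2\mu,4\mu]$;
- a set $T$ of probability $(1-\gamma)/2$, on which $p^*=s\,g(z)\in[s,es]$, divided into $N$ blocks of probability $b\in[72\alpha\gamma\rho,144\alpha\gamma\rho]$.

The groups are $B$, $T$ and all sets
$$S^\pm_{ijl}=Q\cup B_i\cup(T_j\cap\{z_l=\pm1\}).$$
We have $\gamma\le P(S^\pm_{ijl})\le2\gamma$, so a category of $S^\pm_{ijl}$ with probability at least $\mu$ is heavy. Also $Nn=\Omega(1/(\alpha^3\gamma\rho))$. Suppose, for a contradiction, that $R$ satisfies $(\alpha,\lambda)$-PMC and reads fewer than $Nn/2$ groups.

*Low bins.* Call a bin *low* if its left endpoint is at most $3s$. Low bins lie in $[0,9s]$, so there are at most $9s/\lambda$ of them. If $s>\rho$, then $3s<\lambda$ and only the first bin is low. Whether $s=\rho$ or $s>\rho$, all low bins lie in $[0,1/2]$.

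A heavy category of $B$ or $T$ passes, so it has $\bar r\le(1+\alpha)es<3s$, and its bin is low. The categories that are not heavy hold at most an $\alpha$ fraction of their group. So low bins hold at least a $1-\alpha$ fraction of each of $B$ and $T$.

*Choice of $j$, $l$ and a bin.* By Markov's inequality, at most a $4\alpha$ fraction of blocks have less than $3/4$ of their probability in low bins. Choose an unread pair $(j,l)$ whose block is not among them. Apply Lemma 11 on $T_j$, with $W$ the bin of $R$. The bins that are both low and tilted hold at least half of $T_j$. One of them, $I$, therefore has
$$t:=\tfrac12P(T_j,\,R\in I)\ \ge\ \frac b4\cdot\frac\lambda{9s}\ \ge\ \frac{\rho\mu}s .\tag{4}$$

*Choice of $i$.* We claim that, for some $i$, both categories $S^\pm_{ijl}\cap\{R\in I\}$ are heavy and
$$\mathbb E[R\,\mathbf 1_{B_i}\mathbf 1_{R\in I}]\le9\rho b'.\tag{5}$$

If $s=\rho$, any $i$ works, because $t\ge\mu$ and $I\subseteq[0,9\rho]$.

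If $s>\rho$, then $I$ is the only low bin and holds at least a $1-\alpha$ fraction of $B$. That category of $B$ is heavy and passes, so $\mathbb E[R\,\mathbf 1_B\mathbf 1_{R\in I}]\le2\rho P(B)$. By Markov's inequality, at most a $2/9$ fraction of the $B_i$ violate (5). At most a $2\alpha$ fraction have $P(R\in I\mid B_i)<1/2$. Any remaining $B_i$ contributes at least $b'/2\ge\mu$ to both categories, which proves the claim.

*The two categories cannot both pass.* Write $S^\pm=S^\pm_{ijl}$, and put
$$Y_\pm=\mathbb E[y\,\mathbf 1_{S^\pm}\mathbf 1_{R\in I}],\qquad M=\mathbb E[R\,\mathbf 1_{S^\pm}\mathbf 1_{R\in I}],\qquad \pi=P(Q,\,R\in I).$$
The quantity $M$ is the same for both signs because $(j,l)$ is unread. Since $p^*\ge\rho$, passing means $|Y_\pm-M|\le\alpha Y_\pm$.

The contributions to $M$ from $Q$ and $T_j$ are at most $\pi/2$ and $9st$. By (4) and (5), the contribution from $B_i$ is at most $36\rho\mu\le36st$. Also $\pi\le Y_-$, because $p^*=1$ on $Q$. Hence
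$$(1-\alpha)Y_-\le M\le\tfrac12Y_-+45st,$$
so $Y_-\le100st$. From $(1-\alpha)Y_+\le M\le(1+\alpha)Y_-$ we obtain
$$Y_+-Y_-\le\frac{2\alpha}{1-\alpha}Y_-<250\,\alpha st .$$
But $I$ is tilted and $p^*\ge s$ on $T_j$, so $Y_+-Y_-\ge ast=250\,\alpha st$. This is a contradiction. ∎

#### Theorem 8

*Proof.* Take $g$ with $a=4\varepsilon$ and $L=\ln(1/(4\rho))$. Then $L\ge\max\{1,\frac12\ln(1/\rho)\}$.

Let $Q$ have probability $\gamma$, with $p^*=\rho$ on it. Divide its complement $T$ into $N=\lfloor(1-\gamma)/(32\beta\gamma)\rfloor$ blocks, each of probability $b\ge32\beta\gamma$. On $T$, set $p^*=4\rho\,g(z)\in[4\rho,1]$. The groups are $T$ and all sets
$$S^\pm_{jl}=Q\cup(T_j\cap\{z_l=\pm1\}).$$
Then $Nn=\Omega(\ln(1/\rho)/(\varepsilon^2\beta\gamma))$. Suppose that $R$ satisfies Definition 4 and reads fewer than $Nn/2$ groups.

By Markov's inequality, fewer than half of the blocks have $P(R\in V_T\mid T_j)>1/8$. Choose an unread pair $(j,l)$ whose block is not among them, and write $S^\pm=S^\pm_{jl}$. On $T_j$, the score is independent of $z_l$. Therefore
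$$P(R\in V_{S^\pm}\mid T_j)\le\frac{\beta(\gamma+b/2)}{b/2}\le\frac18 .$$
Apply Lemma 11 on $T_j$ with $W=R$. Some score $r$ of positive probability on $T_j$ is tilted and is excused by none of $T$, $S^+$ and $S^-$.

Put $t=\frac12P(T_j,R=r)$, $\pi=P(Q,R=r)$ and $u_\pm=\mathbb E[p^*\mid T_j,R=r,z_l=\pm1]$. Then $u_+\ge(1+a)u_-$. The outcome rates of $S^\pm$ at score $r$ are
$$m_\pm=\frac{\rho\pi+tu_\pm}{\pi+t}.$$

If $\rho\pi\ge tu_-$, then $m_-\le2\rho$. The rate of $T$ at score $r$ is at least $4\rho$, so the ratio of these two rates is at least $2>e^\varepsilon$.

If $\rho\pi<tu_-$, then
$$\frac{m_+}{m_-}\ge1+\frac{a\,tu_-}{\rho\pi+tu_-}>1+2\varepsilon>e^\varepsilon .$$
Both cases contradict Definition 4. ∎

#### Theorem 9

For a probability distribution $\nu$ with quantile function $q_\nu$ and $0<\tau<1/2$, the *$\tau$-trimmed mean* is $\frac1{1-2\tau}\int_\tau^{1-\tau}q_\nu(u)\,du$. Entropy, mutual information and KL divergence are measured in nats.

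**Lemma 12.** *Let $\nu$ and $\nu'$ be probability distributions on a finite set of reals, and let $r$ be the $\tau$-trimmed mean of $\nu$. There is a measure $\xi$ with $0\le\xi\le\nu'$, with $\sum_v(v-r)\xi(v)=0$, and with total mass at least $1-2\tau-\mathrm{KL}(\nu'\|\nu)/\tau$.*

*Proof.* Let $h=\sum_v(\sqrt{\nu(v)}-\sqrt{\nu'(v)})^2$. The inequality $\ln u\le u-1$ gives
$$\mathrm{KL}(\nu'\|\nu)\ge2-2\sum_v\sqrt{\nu(v)\nu'(v)}=h.$$
If $h\ge\tau$, take $\xi=0$. Otherwise let $\sigma=1-h/\tau$ and $\nu_1=\min\{\nu,\nu'/\sigma\}$.

We show that $\nu-\nu_1$ has mass at most $\tau$. This is clear if $h=0$. If $h>0$, the Cauchy–Schwarz inequality gives
$$\nu(v)\le\frac{\nu'(v)}\sigma+\frac{(\sqrt{\nu(v)}-\sqrt{\nu'(v)})^2}{1-\sigma},$$
so the mass is at most $h/(1-\sigma)=\tau$.

It follows that $\nu_1((-\infty,v])\ge\nu((-\infty,v])-\tau$ for every $v$. For $0<u\le1-2\tau$, the measure $\nu_1$ thus has mass at least $u$ on $(-\infty,q_\nu(u+\tau)]$. So the lowest $1-2\tau$ units of mass of $\nu_1$ have mean at most $r$. By symmetry, the highest $1-2\tau$ units have mean at least $r$.

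Some convex combination $\xi_1\le\nu_1$ of these two measures has mean $r$. Take $\xi=\sigma\xi_1\le\nu'$. Its mass is $\sigma(1-2\tau)\ge1-2\tau-h/\tau$. ∎

*Proof of Theorem 9(a).* Let $Z$ be $p^*$ rounded down to the grid $\{\rho(1+\alpha)^j:j\ge0\}$. Then $Z\le p^*\le(1+\alpha)Z$. Since $Z$ takes $O(\ln(1/\rho)/\alpha)$ values, its entropy is $O(\Lambda)$.

Start with the trivial partition $\Pi$ of $\mathcal X$. While some $S\in\mathcal C$ has conditional mutual information $\mathrm I(Z;\mathbf 1_S\mid\Pi)>\alpha^2\gamma/8$, refine $\Pi$ by $S$. Each refinement lowers $\mathrm H(Z\mid\Pi)$ by more than $\alpha^2\gamma/8$. The process therefore stops after $O(\Lambda/(\alpha^2\gamma))$ groups.

On each part $G$ of the final partition, let $R$ be the $(\alpha/4)$-trimmed mean of $\nu_G$, the law of $Z$ given $G$.

Fix $S\in\mathcal C$, and let $\nu'_G$ be the law of $Z$ given $S\cap G$. Lemma 12 provides a measure $\xi_G\le\nu'_G$. From each set $S\cap G\cap\{Z=v\}$, retain a subset of probability $P(S\cap G)\xi_G(v)$. This is possible because there are no atoms. The fraction of $S$ discarded is at most
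$$\frac\alpha2+\frac4\alpha\sum_GP(G\mid S)\,\mathrm{KL}(\nu'_G\|\nu_G)\ \le\ \frac\alpha2+\frac{4\,\mathrm I(Z;\mathbf 1_S\mid\Pi)}{\alpha P(S)}\ \le\ \alpha .$$

On the retained part of each $G$, the mean of $Z$ equals the score. The same is then true on each retained cell. A retained cell with score $r$ therefore has $r\le\bar y\le(1+\alpha)r$, and so $|\bar y-r|\le\alpha\bar y$. ∎

*Proof of Theorem 9(b).* Let $m=\lfloor\log_2(1/\rho)\rfloor$. In both instances below, $x$ has an extra independent uniform coordinate that no group uses, so there are no atoms.

*Case 1: $m<\alpha^{-4}$.* Here $\Lambda=O(\ln(1/\alpha))$, so it suffices to prove the bound $\Omega(1/(\alpha^2\gamma))$.

Divide $\mathcal X$ into $N=\lfloor1/(2\gamma)\rfloor$ blocks. Let $p^*=g(z)/e$, with $L=1$ and $a=11\alpha$. The groups are the sets $T_j\cap\{z_l=\pm1\}$.

If $R$ satisfies $\alpha$-PMC, then $|\bar y(S)-\bar r(S)|\le2\alpha$ for every group $S$. Indeed, the retained and discarded parts contribute at most $\alpha$ each. The two groups of an unread pair have the same $\bar r$. By Lemma 11 with $W$ constant, their outcome rates differ by at least $a/e>4\alpha$. So no pair is unread, and $R$ reads at least $Nn=\Omega(1/(\alpha^2\gamma))$ groups.

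*Case 2: $m\ge\alpha^{-4}$.* Here $\Lambda=O(\ln m)$.

Let $Q$ have probability $\gamma$, with $p^*=\rho$ on it. Divide its complement $T$ into $N=\lfloor(1-\gamma)/(32\alpha\gamma)\rfloor$ blocks of probability $b\ge32\alpha\gamma$. On each block, let $U$ be uniform on $\{1,\dots,m\}$, and set $p^*=2^{-U}\ge\rho$. The groups are $T$ and all sets
$$S_{j,A}=Q\cup(T_j\cap\{U\notin A\}),\qquad A\subseteq\{1,\dots,m\},\quad|A|\le8\alpha m .$$
Suppose that a deterministic $R$ satisfies $\alpha$-PMC and reads $k\le N\ln m/(64\alpha\ln(1/\alpha))$ groups. It suffices to derive a contradiction.

A retained cell of $T$ with score $r$ has $\bar y\le2r$. By Markov's inequality, at most an $\alpha$ fraction of it has $p^*>2r/\alpha$. Adding the discarded part gives $P(p^*>2R/\alpha\mid T)\le2\alpha$.

Let $k_j$ be the number of groups of the form $S_{j,A}$ that $R$ reads. Two more applications of Markov's inequality give a block $j$ with
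$$k_j\le2k/N\qquad\text{and}\qquad P(p^*>2R/\alpha\mid T_j)\le6\alpha .$$

On $T_j$, the score is a function $R(U)$ of $k_j$ indicators of events of probability at most $8\alpha$. Each has entropy at most $8\alpha\ln(e/(8\alpha))\le8\alpha\ln(1/\alpha)$. So the entropy of $R$ on $T_j$ is at most $\frac14\ln m$.

Call a score $r$ *common* if $P(R=r\mid T_j)\ge m^{-1/2}$. There are at most $\sqrt m$ common scores. Every other score has $-\ln P(R=r\mid T_j)>\frac12\ln m$, so the entropy bound shows that common scores hold at least half of $T_j$. Let
$$A=\{u:\ R(u)\text{ is common and }2^{-u}\ge R(u)/2\}.$$
For each $r$, at most $\log_2(8/\alpha)$ values of $u$ satisfy $r/2\le2^{-u}\le2r/\alpha$. Since $m\ge\alpha^{-4}$,
$$|A|\le6\alpha m+\sqrt m\,\log_2(8/\alpha)\le8\alpha m .$$
Thus $S_{j,A}$ is a group.

Consider a common score $r$ that occurs on $T_j\cap\{U\notin A\}$. Every individual of that set with score $r$ has $p^*<r/2$. The same holds on $Q$, where the risk is smallest. Every subset of this cell of $S_{j,A}$ therefore has $|\bar y-r|>\bar y$, and the whole cell must be discarded.

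These cells have total probability at least $(\frac12-8\alpha)b$. Definition 3 allows discarding at most $\alpha(\gamma+b)\le(\frac1{32}+\alpha)b$, which is smaller. This is the required contradiction. ∎
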